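# The optimal bias span can be estimated for most reward functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuynman, Degenne and Kaufmann showed that no function of $S$, $A$ and $H$ bounds the number of samples needed to estimate the optimal bias span $H$ of an average-reward Markov Decision Process (MDP). We ask how common such hard instances are. Fix any weakly communicating transition kernel, and draw the mean rewards independently with densities at most $1/\rho$. We give an estimator that needs no prior knowledge and whose error guarantee holds on every weakly communicating MDP. Outside a set of rewards of probability $q$, it finds $H$ within $\Delta(H+1)$ from

$$\widetilde O\left(\frac{S^2A^2(H+1)}{\rho^2q^2\Delta^2}\right)$$

samples per state-action pair. Neither the diameter nor a mixing time appears, even in the logarithms. For $H$ of order at least $S^2A$, we prove a lower bound that matches this rate in all six parameters. With adaptive sampling and small $\Delta$, the same expression gives the total number of samples. The proofs rest on an isolation lemma for the Bellman equation and a maximum principle for the empirical Bellman operator.

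## 1 Introduction

In average-reward reinforcement learning, a policy is judged by its long-run reward per step. The difficulty of finding a good policy is measured by the optimal bias span $H$, which can be much smaller than the diameter $D$ or the mixing time. Many algorithms take $H$ as an input, so it matters whether it can be learned from data.

Formally, an MDP has a state space $\mathcal S$ of size $S\ge2$ and $A$ actions. The pair $(s,a)$ has a transition vector $p_{s,a}$ and a reward in $[0,1]$ with mean $r_{s,a}$. Both are unknown. A generative model returns a reward and a next state for any queried pair. A *round* consists of one query of every pair.

Tuynman, Degenne and Kaufmann [1, Theorem 1] proved that estimating $H$ can take arbitrarily many samples, even when $S=3$, $A=2$ and $H=1/2$. This led them to estimate $D$ instead. In their example, one reward is tuned so that two policies have almost equal gains. A general MDP has $A^S$ deterministic policies and arbitrarily long time scales, so near-ties could be unavoidable there, whatever the rewards. Is there a kernel on which $H$ is hard to estimate for a sizeable fraction of the reward functions?

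**Contributions.** We show that there is none, and we determine the cost of estimating $H$ for typical rewards.

- Section 3 defines the *margin* of an MDP. For every kernel, random rewards have a margin of order at least $\rho q/(SA)$, up to a logarithmic factor in $H$, with probability $1-q$.
- Section 4 estimates $H$ and the whole optimal bias vector at a cost governed by the margin, without knowing the margin.
- Section 5 gives the matching lower bound, which holds even when the rewards are known.
- Section 6 identifies an exactly optimal policy at a cost polynomial in $S$, $A$ and $H$ for typical rewards. It also obtains the optimal total sample complexity for small $\Delta$.

## 2 Related work

We first fix the notation. All MDPs are weakly communicating. For $b\in\mathbb R^{\mathcal S}$, let $\mathrm{sp}(b)=\max b-\min b$, and define the Bellman residual

$$\mathcal Rb(s)=\max_a\{r_{s,a}+p_{s,a}b\}-b(s).$$

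It is convex in $b$ and unchanged when a constant is added to $b$. It satisfies the comparison principle

$$s\text{ maximizes }f-u\quad\Longrightarrow\quad\mathcal Rf(s)\le\mathcal Ru(s).\tag{1}$$

The optimal gain $g^\star$ is constant, and the equation $\mathcal Rb^\star=g^\star$ has a solution [2]. We set

$$H=\mathrm{sp}(b^\star),\qquad B=H+1.$$

Solutions need not be unique up to constants [3]. Our results hold for any choice of $b^\star$.

**Definition 1.** Let $\Delta\in(0,1]$. An estimator is *$(\Delta,\delta)$-correct* if, on every MDP, the probability that it stops and outputs $\widehat H\notin[H,H+\Delta B]$ is at most $\delta$.

This is Definition 1 of [1], with a relative tolerance and with permission not to stop. Neither change removes their obstruction.

**Definition 2.** Rewards are *$\rho$-smooth* if the means $r_{s,a}$ are independent random variables in $[0,1]$ with densities at most $1/\rho$.

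The kernel is fixed before the means are drawn. An example is the uniform distribution on any cube of side $\rho$ inside $[0,1]^{SA}$, as in smoothed analysis [4]. The notation $\widetilde O$ hides constants and logarithms of $S$, $A$, $B$, $1/\rho$, $1/q$ and $1/\Delta$.

| Source | Target | Setting | Cost at fixed $\delta$ |
|---|---|---|---|
| [1], [5] | $H$ | worst-case rewards | unbounded given $S,A,H$ |
| [1] | $D$, within a factor 4 | communicating MDPs | $\widetilde O(SD^2)$ rounds |
| Corollary 1 | $H$ and $b^\star$ | smooth rewards | $\widetilde O\big(S^2A^2B/(\rho q\Delta)^2\big)$ rounds |
| Theorem 3 | $H$ | smooth rewards | $\Omega\big(S^2A^2B/(\rho q\Delta)^2\big)$ samples of one pair |

*Table 1: Estimating complexity measures with a generative model. In the second row, $\widetilde O$ also hides $\log D$.*

Zurek and Chen [5] also proved that $H$ cannot be estimated in the worst case. They later reached the optimal rate for policy identification without knowing $H$ [6], through confidence intervals on the gain, and they point out that their method does not estimate $H$. Wang, Blanchet and Glynn [7] estimate discounted optimal action values up to an additive constant, assuming that all policies mix. Boone and Tuynman [8] characterize the MDPs in which a Blackwell optimal policy can be identified in finite time.

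The closest structural result is that of Akian, Gaubert and Hochart [9], who prove generic uniqueness of the bias vector in ergodic stochastic games. Loff and Skomra [10] bound a condition number for deterministic mean-payoff games with random weights. Theorem 1 below is a quantitative statement for arbitrary stochastic kernels, free of the diameter and of the smallest transition probability.

Our proofs borrow three ideas. Conditioning on all rewards but one comes from the isolation lemma [11, 12]. Random rewards were used to separate action values in discounted MDPs in [13]. The quadratic correction in Lemma 2 plays the role of the total variance argument of [14].

## 3 On the rarity of hard instances

In the example of [1], two disjoint sets of states support almost the same gain. The following quantity excludes this by requiring one state that every good policy must visit.

**Definition 3.** The *margin* of an MDP is the largest $\gamma\in[0,1]$ for which there are a state $z$ and a vector $w$, with $w(z)=0$ and $\|w\|_\infty\le3B$, such that

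$$\mathcal R(b^\star+w)(s)\le g^\star-\gamma\qquad\text{for all }s\ne z.$$

An agent that avoids $z$ then loses $\gamma$ per step, up to a total of $O(B)$. The hard instance $\mathcal M_R$ of [1], with $R<1/2$, has margin at most $1/2-R$. A positive margin makes the Bellman equation well conditioned.

**Lemma 1.** *Suppose that $\gamma>0$, and let $z,w$ be as in Definition 3.*

*(a) For $\theta\in[0,1]$ and $s\neq z$, we have $\mathcal R(b^\star+\theta w)(s)\le g^\star-\theta\gamma$ and $\mathcal R(b^\star-\theta w)(s)\ge g^\star+\theta\gamma$.*

*(b) If $\mathrm{sp}(\mathcal Rb)\le\varepsilon<\gamma$, then $\mathrm{sp}(b-b^\star)\le6B\varepsilon/\gamma$. In particular, $b^\star$ is unique up to a constant.*

*(c) Every policy that is greedy for $b^\star$ reaches $z$ in expected time at most $3B/\gamma$ from every state.*

**Theorem 1.** *Fix any weakly communicating kernel and any $q\in(0,1)$. With probability at least $1-q$ over $\rho$-smooth rewards,*

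$$\gamma\ \ge\ \frac{\rho q}{SA\,\log_2^2(8B)}.$$

**Sketch of proof.** For each $z$, let $G_z$ be the smallest upper bound on the residual outside $z$ that a bounded vector can achieve. It does not depend on the rewards at $z$. A small margin forces $g^\star$ to lie just above $G_z$ for every $z$ at once. The partial derivatives of $g^\star$ with respect to the rewards sum to one, so a change of variables in each reward bounds the probability of this event. No union bound over policies is needed. The full proofs are in Appendix A.

## 4 An estimator without prior knowledge

Let $\widehat{\mathcal R}$ be the residual of the empirical MDP after $n$ rounds. We would like to compare $b^\star$ with vectors computed from $\widehat{\mathcal R}$. These vectors depend on the data, and the true span may be far larger than the data suggest. The next lemma, an empirical version of (1), handles both difficulties.

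**Lemma 2 (maximum principle).** *Fix $L\ge1$ and $\iota>0$ with $\eta:=7\sqrt{L\iota/n}\le1$. Fix a vector $f$, a set $Z\subseteq\mathcal S$ and a number $c\in[-1,2]$, none depending on the data. Call $u$ admissible if $\min\{\mathrm{sp}(u),\mathrm{sp}(f)\}\le L$. Each of the following holds with probability at least $1-2SAe^{-\iota}$.*

*(i) If $\mathcal Rf\ge c$ outside $Z$, then for every admissible $u$ there is a state $s$ with $(f-u)(s)\ge\max(f-u)-\eta L/4$, such that $s\in Z$ or $\widehat{\mathcal R}u(s)\ge c-\eta$.*

*(ii) If $\mathcal Rf\le c$ outside $Z$, then for every admissible $u$ there is a state $s$ with $(f-u)(s)\le\min(f-u)+\eta L/4$, such that $s\in Z$ or $\widehat{\mathcal R}u(s)\le c+\eta$.*

The conclusion is uniform in $u$, yet $\eta$ contains no factor $\sqrt S$. Suppose that an admissible $U$ has empirical residual below $g^\star-\eta$ everywhere except at $z$. Then (i), with $f=b^\star$, shows that $b^\star-U$ is nearly maximal at $z$. This is an upper confidence bound on $b^\star-b^\star(z)$. Algorithm 1 searches for such bounds on both sides.

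> **Algorithm 1: Bias estimation.** *Input:* $\Delta\in(0,1]$ and $\delta\in(0,1)$.
>
> For $n=2,4,8,\dots$, bring the number of rounds to $n$ and set $\iota=\log(8SAn^2/\delta)$. For each state $z$ and each $L\in\{1,2,4,\dots\}$ with $\eta=7\sqrt{L\iota/n}\le1$:
>
> 1. Set $\lambda=8\eta/L$. Solve $\widehat{\mathcal R}V=\lambda V$, and set $\widehat g=\lambda V(z)$.
> 2. Find $U,W$ with $U(z)=W(z)=0$ such that, outside $z$,
> $$\widehat{\mathcal R}U=\widehat g-20\eta+\lambda U,\qquad\widehat{\mathcal R}W=\widehat g+20\eta+\lambda W.$$
> 3. Set $\omega=\max(U-W)+\eta L/2$. If $V,U,W$ all have span at most $L$ and $\omega\le\frac\Delta3(\mathrm{sp}(U)+1)$, return $\widehat b=U$ and $\widehat H=\mathrm{sp}(U)+\omega$.

Each of the three equations is a discounted Bellman equation with discount factor $1/(1+\lambda)$. It has a unique solution, computable by linear programming, even if the empirical MDP is not weakly communicating.

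**Theorem 2.** *On every MDP, the following hold together with probability at least $1-\delta$. If Algorithm 1 stops, then*

$$H\le\widehat H\le H+\Delta B\qquad\text{and}\qquad\mathrm{sp}(\widehat b-b^\star)\le\Delta B/2.$$

*If $\gamma>0$, it stops after $O\big(\frac{B}{\gamma^2\Delta^2}\log\frac{SAB}{\gamma\Delta\delta}\big)$ rounds.*

The proofs are in Appendix B. Theorems 1 and 2 together answer the question of the introduction.

**Corollary 1.** *Algorithm 1 is $(\Delta,\delta)$-correct. For every kernel, outside a set of $\rho$-smooth rewards of probability at most $q$, it stops with probability at least $1-\delta$ within*

$$\widetilde O\left(\frac{S^2A^2B}{\rho^2q^2\Delta^2}\log\frac e\delta\right)\text{ rounds.}$$

**Remark 1.** Random rewards do not make $D$ comparable to $H$, and the generative model is needed. Take two states with rewards in $[3/4,1]$ and $[0,1/4]$ respectively. Under all actions, the first is left with probability $p\le1/100$ and the second with probability $p'$. If $p'=1$, then $H\le1$ and $D=1/p$. If $p'=1/100$, then $H\ge25$. A trajectory from the first state needs $\Omega(1/p)$ steps to distinguish the two cases.

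## 5 On the hardness that remains

The rate in Corollary 1 cannot be improved beyond logarithmic factors.

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. Let $S\ge36$ be a multiple of 3, and let $A\ge2$, $h\ge S^2A$, $\rho\le1/8$, $q\le2^{-15}$, $\Delta\le1$ and $\delta\le1/100$. There are a kernel and a $\rho$-smooth reward distribution such that, with probability at least $q$ over the rewards:*

- *$12h\le H\le27h$;*
- *there is a state-action pair such that every $(\Delta,\delta)$-correct estimator, with probability at least $1/2$, either never stops or queries this pair more than*
$$c_0\,\frac{S^2A^2B}{\rho^2q^2\Delta^2}\log\frac1\delta\quad\text{times.}$$

*This holds even if the estimator samples adaptively and knows the rewards.*

**Sketch of proof.** The maximum of $\Theta(SA)$ uniform rewards fluctuates only on the scale $\rho/(SA)$. We build a recurrent region and a slowly left transient region whose best reward rates are determined by such maxima. With probability $q$, the two rates differ by about $\rho q/(SA)$, and $H$ is roughly proportional to their difference. The gain must then be estimated within about $\rho q\Delta/(SA)$. Appendix C gives the details.

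## 6 Adaptive algorithms

Confidence bounds on $b^\star$ allow us to identify the greedy policy, which is exactly gain-optimal.

**Corollary 2.** *There is an algorithm that, on every MDP, has probability at most $\delta$ of returning a policy that is not the unique greedy policy for $b^\star$. For every kernel, outside a set of $\rho$-smooth rewards of probability at most $q$, it stops with probability at least $1-\delta$ within $\widetilde O\big(S^4A^4B^3(\rho q)^{-4}\log(e/\delta)\big)$ rounds.*

Once this policy is known, uniform sampling is wasteful. Simulating the policy saves a factor $SA$ in the leading term.

**Theorem 4.** *There is a $(\Delta,\delta)$-correct estimator with the following guarantee. For every kernel, outside a set of $\rho$-smooth rewards of probability at most $q$, its total number of samples is, with probability at least $1-\delta$, at most*

$$O\left(\frac{S^2A^2B\log^4(8B)}{\rho^2q^2\Delta^2}\log\frac e\delta\right)+\tau_0.$$

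*Here $\tau_0<\infty$ depends on the MDP and on $\delta$, but not on $\Delta$.*

The instance of Theorem 3 does not depend on $\Delta$, so this bound is optimal up to logarithms as $\Delta\to0$. Both results are proved in Appendix D.

## 7 Conclusion and perspective

The impossibility result of [1] depends on finely tuned rewards. For every weakly communicating kernel and most reward functions, the span, the bias vector and an optimal policy can all be learned at a cost polynomial in $S$, $A$ and $H$. For large $H$, we have determined the number of rounds needed to estimate $H$ at every accuracy, and the total number of samples at high accuracy.

Two gaps remain. For adaptive sampling at constant $\Delta$, our bounds on the total number of samples differ by a factor $SA$. Also, the lower bound requires $H$ of order at least $S^2A$, and the dependence on $S$ and $A$ may be milder below this range.

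## A Complements for Section 3

### A.1 Proof of Lemma 1

(a) For $s\neq z$, the function $\theta\mapsto\mathcal R(b^\star+\theta w)(s)$ is convex. It equals $g^\star$ at $0$ and is at most $g^\star-\gamma$ at $1$. This gives the first inequality. The second follows because $0$ is the midpoint of $\theta$ and $-\theta$.

(b) Comparing $b$ with $b^\star$ in (1) gives $\min\mathcal Rb\le g^\star\le\max\mathcal Rb$. Hence $|\mathcal Rb-g^\star|\le\varepsilon$. Take $\theta\in(\varepsilon/\gamma,1]$. By (1) and (a), no state other than $z$ can maximize $b-b^\star-\theta w$ or minimize $b-b^\star+\theta w$. Therefore

$$|(b-b^\star)(s)-(b-b^\star)(z)|\le\theta w(s)\le3B\theta.$$

Now let $\theta$ decrease to $\varepsilon/\gamma$.

(c) If $a$ is greedy at $s\ne z$, Definition 3 gives $p_{s,a}w\le w(s)-\gamma$. So $w$ is minimal at $z$, and $w\ge0$. Summing this drift inequality until $z$ is hit bounds the expected hitting time from $s$ by $w(s)/\gamma$. ∎

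### A.2 Proof of Theorem 1

For $j\ge0$ and $z\in\mathcal S$, define

$$\gamma_j=\frac{\rho q}{SA(j+1)(j+2)},\qquad G_{z,j}=\min_{v(z)=0,\ \|v\|_\infty\le2^j}\ \max_{s\ne z}\mathcal Rv(s).$$

The quantity $G_{z,j}$ is continuous in the rewards and does not involve those at $z$. Let $I_{z,j}=[G_{z,j},G_{z,j}+\gamma_j]$, and let $\mathcal E_j$ be the event that $g^\star\in I_{z,j}$ for every $z$.

As a function of the rewards, $g^\star$ is the maximum of finitely many linear forms, namely the gains of the deterministic policies from a fixed state. Each form has nonnegative coefficients summing to one. So almost surely $g^\star$ is differentiable, with nonnegative partial derivatives summing to one. It follows that

$$\mathbb P(\mathcal E_j)=\sum_{z,a}\mathbb E\left[\frac{\partial g^\star}{\partial r_{z,a}}\mathbf 1_{\mathcal E_j}\right]\le\sum_{z,a}\mathbb E\left[\frac{\partial g^\star}{\partial r_{z,a}}\mathbf 1\{g^\star\in I_{z,j}\}\right].$$

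Condition on all rewards except $r_{z,a}$. Then $I_{z,j}$ is fixed, and $g^\star$ is a continuous, nondecreasing, piecewise linear function $g(y)$ of $y=r_{z,a}$. The conditional expectation of the term $(z,a)$ is at most

$$\frac1\rho\int_0^1g'(y)\,\mathbf 1\{g(y)\in I_{z,j}\}\,dy\le\frac{\gamma_j}\rho.$$

Thus $\sum_j\mathbb P(\mathcal E_j)\le\sum_j q/((j+1)(j+2))=q$.

Suppose that no $\mathcal E_j$ occurs, and take the least $j\ge0$ with $H\le2^j$. Then $2^j\le2B$. For every $z$, the vector $b^\star-b^\star(z)$ shows that $G_{z,j}\le g^\star$. Since $\mathcal E_j$ fails, some $z$ has $G_{z,j}<g^\star-\gamma_j$.

Let $v$ attain this minimum, and put $w=v-b^\star+b^\star(z)$. Then $w(z)=0$ and $\|w\|_\infty\le2^j+H\le3B$, so $\gamma\ge\gamma_j$. Finally, $j+2\le\log_2(8B)$. ∎

Since $q$ is arbitrary, the margin is almost surely positive. By Lemma 1(b), $b^\star$ is almost surely unique up to a constant.

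## B Complements for Section 4

### B.1 Proof of Lemma 2

We prove (i) first. Set $\kappa=\eta/(16L)$ and

$$\varphi=(f-\max f+2L)^+,\qquad\psi=F(\varphi),\qquad F(x)=x+\kappa x^2.$$

These vectors do not depend on the data. We have $0\le\varphi\le2L$ and $\varphi\le\psi\le\varphi+\eta L/4$. Also, $1\le F'\le1+\eta/4$ on $[0,2L]$.

**A drift inequality for $\psi$.** Take $s\notin Z$ with $\varphi(s)>0$. Fix an action $a$ attaining $\mathcal Rf(s)$, and write $p=p_{s,a}$ and $d=c-r_{s,a}\in[-2,2]$. Since $\varphi\ge f-\max f+2L$ with equality at $s$,

$$p\varphi-\varphi(s)\ge pf-f(s)\ge d.$$

By convexity of $F$,

$$p\psi=F(p\varphi)+\kappa\mathrm{Var}_p(\varphi)\ge\psi(s)+d-\frac\eta2+\kappa\mathrm{Var}_p(\varphi).$$

Moreover, $\mathrm{Var}_p(\psi)\le2\mathrm{Var}_p(\varphi)$ and $0\le\psi\le3L$. Bernstein's inequality gives, with probability at least $1-e^{-\iota}$,

$$(p-\widehat p)\psi\le2\sqrt{\frac{\mathrm{Var}_p(\varphi)\,\iota}n}+\frac{L\iota}n\le\kappa\mathrm{Var}_p(\varphi)+\frac\iota{\kappa n}+\frac{L\iota}n\le\kappa\mathrm{Var}_p(\varphi)+\frac{17\eta}{49}.$$

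Hoeffding's inequality gives $\widehat r_{s,a}\ge r_{s,a}-\eta/7$ with the same probability. The variance terms cancel, and $\frac12+\frac{17}{49}+\frac17<1$. Hence

$$\widehat r_{s,a}+\widehat p_{s,a}\psi-\psi(s)\ge c-\eta.\tag{2}$$

By a union bound, (2) holds at all such states with the stated probability.

**Comparison with $u$.** Let $u$ be admissible, and let $s$ maximize $\psi-u$. Then

$$(\varphi-u)(s)\ge\max(\varphi-u)-\eta L/4.$$

If $\mathrm{sp}(u)\le L$, comparison with a maximizer of $f$ gives $\varphi(s)\ge2L-L-L/4>0$. If $\mathrm{sp}(f)\le L$, then $\varphi>0$ everywhere. In both cases $\varphi(s)=f(s)-\max f+2L$, so $(f-u)(s)\ge\max(f-u)-\eta L/4$. If $s\notin Z$, then (1) in the empirical MDP and (2) give $\widehat{\mathcal R}u(s)\ge\widehat{\mathcal R}\psi(s)\ge c-\eta$.

For (ii), build $\varphi$ and $\psi$ from $-f$. For $s\notin Z$, *every* action satisfies $p_{s,a}(-f)+f(s)\ge r_{s,a}-c\in[-2,2]$. The same calculation, with a union bound over all pairs, gives

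$$\widehat p_{s,a}\psi-\psi(s)\ge\widehat r_{s,a}-c-\eta\qquad\text{whenever }s\notin Z\text{ and }\varphi(s)>0.$$

Let $s$ maximize $\psi+u$. As above, $\varphi(s)>0$, and $s$ minimizes $f-u$ within $\eta L/4$. Also, $\widehat p_{s,a}u-u(s)\le\psi(s)-\widehat p_{s,a}\psi$ for all $a$. So $\widehat{\mathcal R}u(s)\le c+\eta$ if $s\notin Z$. ∎

### B.2 Proof of Theorem 2

For each $(n,L)$, we use Lemma 2 at most four times. We use both parts with $(f,c,Z)=(b^\star,g^\star,\emptyset)$, and one part for each of two vectors $f^\pm$ defined below. For $n=2^k$ there are at most $k+1$ values of $L$. The total failure probability is therefore at most $\delta\sum_{k\ge1}(k+1)4^{-k}<\delta$. We work outside this failure event.

**Correctness.** Lemma 2, with $f=b^\star$ and $u=V$, shows that if $\mathrm{sp}(V)\le L$, then $\lambda V\ge g^\star-\eta$ at some state and $\lambda V\le g^\star+\eta$ at some state. Since $\lambda L=8\eta$,

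$$\mathrm{sp}(V)\le L\quad\Longrightarrow\quad|\widehat g-g^\star|\le9\eta.\tag{3}$$

Suppose that the algorithm stops. Then $|\lambda U|\le8\eta$ and $|\lambda W|\le8\eta$. Outside $z$, it follows that $\widehat{\mathcal R}U\le g^\star-3\eta$ and $\widehat{\mathcal R}W\ge g^\star+3\eta$. The state given by part (i) for $u=U$ must therefore be $z$. The same holds for part (ii) and $u=W$. Thus

$$W-\eta L/4\le b^\star-b^\star(z)\le U+\eta L/4.$$

This gives $\mathrm{sp}(b^\star-U)\le\omega$ and $|H-\mathrm{sp}(U)|\le\omega$. The stopping condition implies $\omega\le\frac\Delta3(B+\omega)$, so $\omega\le\Delta B/2$. Both claims on the output follow.

**Stopping time.** Let $z,w$ attain the margin $\gamma>0$, and normalize $b^\star(z)=0$. Take the power of two $L\in[8B,16B)$, and the first $n$ with $\eta\le\gamma\Delta/1024$. This inequality holds once $n\ge2^{30}B\iota/(\gamma\Delta)^2$, so $n$ has the claimed order. We show that the test succeeds at $(n,L,z)$.

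Since $H\le L$, every vector is admissible for $f=b^\star$. Part (i) gives a state $s$ with $\lambda V(s)\ge g^\star-\eta$ such that, for all $x$,

$$V(x)\ge V(s)-H-\frac{\eta L}4\ge\frac{g^\star}\lambda-\frac L8-\frac L8-\frac L4.$$

Part (ii) gives $V\le g^\star/\lambda+L/2$ in the same way. So $\mathrm{sp}(V)\le L$, and (3) applies.

Set $\theta=40\eta/\gamma\le1/24$ and $f^\pm=b^\star\pm\theta w$. Both vectors have sup norm at most $2B\le L/4$. By Lemma 1(a), $\mathcal Rf^+\le g^\star-40\eta$ outside $z$.

Apply part (ii) with $f=f^+$, $Z=\{z\}$ and $u=U$, and let $s$ be the resulting state. Since $(f^+-U)(z)=0$, we have $U(s)\ge f^+(s)-\eta L/4\ge-L$. If $s\ne z$, then

$$g^\star-37\eta\le\widehat g-20\eta+\lambda U(s)=\widehat{\mathcal R}U(s)\le g^\star-39\eta,$$

which is impossible. Hence $s=z$, and $U\le f^++\eta L/4$. The symmetric argument, with part (i) and $f^-$, gives $W\ge f^--\eta L/4$.

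Discounted values are monotone in the rewards, so $W\le U$. Consequently,

$$b^\star-\xi\le W\le U\le b^\star+\xi,\qquad\xi=3B\theta+\frac{\eta L}4\le\frac{124\,\eta B}\gamma\le\frac B8.$$

The spans of $U$ and $W$ are thus at most $L$, and $\mathrm{sp}(U)+1\ge3B/4$. Finally,

$$\omega\le2\xi+\frac{\eta L}2\le\frac{256\,\eta B}\gamma\le\frac{\Delta B}4\le\frac\Delta3(\mathrm{sp}(U)+1).\qquad∎$$

## C Proof of Theorem 3

**The instance.** Write $S=3m$, and set

$$K=m(A-1)\ge\max\{12,SA/6\},\qquad\gamma_0=\frac{2^{13}\rho q}K\le\min\left\{\frac\rho K,\frac1{384}\right\},\qquad t=\frac{12h}{\gamma_0}.$$

The states are $(i,x)$, with group $i\in\{1,2,3\}$ and position $x\in\mathbb Z_m$. Let $z=(1,0)$.

- Under every action, group 1 is left for $(2,0)$ with probability $1/h$. Group 2 is left for $z$ with probability $1/h$, and group 3 is left for $z$ with probability $1/t$.
- If the group is not left, action 1 *moves* from $x$ to $x+1$, and every other action *stays* at $x$. Each group has $K$ staying pairs.
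- Let $(\beta_1,\beta_2,\beta_3)=(1,\frac14,\frac58)$. In group $i$, the rewards of staying pairs are drawn uniformly from $[\beta_i-\rho,\beta_i]$, and those of moving pairs from $[\beta_i-2\rho,\beta_i-\rho]$. Once drawn, they are deterministic.

Groups 1 and 2 form a closed communicating set, in which every policy spends half of its time in each group. Group 3 is transient.

**An event of probability at least $q$.** Let $\beta_i-X_i$ be the largest reward in group $i$. The variable $X_i$ has density $\frac K\rho(1-x/\rho)^{K-1}$ on $[0,\rho]$ and mean $\rho/(K+1)$. Put $Y=5/8-g^\star\ge0$, which is independent of $X_3$.

Consider the policy that moves to the best pair of each group and stays there. It makes at most $2m$ moves per cycle of mean length $2h$. Hence

$$Y\le\frac{X_1+X_2}2+\frac{2\rho m}h,\qquad\mathbb EY\le\frac{2\rho}K,$$

where we used $h\ge2mK$. So $Y\le4\rho/K$ with probability at least $1/2$. On $[0,6\rho/K]$, the density of $X_3$ is at least $4^{-6}K/\rho$, because $1-y\ge4^{-y}$ for $0\le y\le1/2$. Therefore the event

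$$\mathcal E=\{Y\le4\rho/K,\ \ \gamma_0\le X_3-Y\le2\gamma_0\}$$

has probability at least $2^{-13}K\gamma_0/\rho=q$. Fix rewards in $\mathcal E$, and call the resulting MDP $\mathcal M$.

**The span of $\mathcal M$.** Every policy reaches $z$. With $b^\star(z)=0$, the value $b^\star(s)$ is therefore the largest expected sum of $r-g^\star$ before hitting $z$. On groups 1 and 2, this gives $|b^\star|\le2h$.

On group 3, $b^\star(s)=J(s)-tg^\star$, where $J(s)$ is the largest expected reward collected before leaving the group. We have $t(\beta_3-X_3)-m\le J\le t(\beta_3-X_3)$. So $b^\star\in[-24h-m,-12h]$ on group 3, and

$$H=tg^\star-\min J+\max_{\text{groups }1,2}b^\star.\tag{4}$$

In particular, $12h\le H\le B\le27h$.

**The alternative.** Take a deterministic optimal policy. It uses a staying pair in group 1, since otherwise $Y\ge\rho/2>4\rho/K$. Let $e$ be the first such pair that it meets from $z$. Each visit to group 1 reaches $e$ with probability at least $1-m/h\ge1/2$.

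Set $\alpha=112\Delta\gamma_0\le1/2$. Define $\mathcal M'$ by lowering the exit probability of $e$ to $(1-\alpha)/h$, and denote its quantities with primes.

Under the same policy, a cycle is longer on average by some $\ell\in[h\alpha/2,h]$. The extra steps have reward $r_e\ge7/8\ge g^\star+1/4$. The renewal-reward formula gives

$$g'-g^\star\ge\frac{\ell\,(r_e-g^\star)}{2h+\ell}\ge\frac\alpha{24}.$$

Only $e$ has changed, so $|\mathcal R'b^\star-g^\star|\le(\alpha/h)\,4h=4\alpha$. By (1), $g'\le g^\star+4\alpha$, and thus $\mathcal R'b^\star\ge g'-8\alpha$.

From groups 1 and 2, every policy of $\mathcal M'$ reaches $z$ in expected time at most $3h$. Normalize $b'(z)=0$. Following the actions that attain $\mathcal R'b^\star$ shows that $b'\ge b^\star-24\alpha h$ on these groups. Also, $|b'|\le3h$ there, while $b'=J-tg'\le-12h$ on group 3. So (4) holds in $\mathcal M'$ with the same $J$, and

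$$H'-H\ge\frac{t\alpha}{24}-24\alpha h\ge\frac{h\alpha}{4\gamma_0}=28\Delta h>\Delta B.$$

**Change of measure.** Suppose that, in $\mathcal M$, a correct estimator stops after at most $n_0$ queries of $e$ with probability at least $1/2$. Let $\mathcal F$ be the event that it does so and outputs $\widehat H\le H+\Delta B$. Then $\mathbb P(\mathcal F)\ge0.49$ and $\mathbb P'(\mathcal F)\le\delta$.

The event $\mathcal F$ is determined by the first $n_0$ samples of $e$ and by randomness with the same law in both MDPs. Bounding the KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(p_e,p_e')\le4\alpha^2/h$. By data processing,

$$\frac{4\alpha^2n_0}h\ge0.49\log\frac1\delta-\log2\ge\frac14\log\frac1\delta.$$

The theorem follows from $h\ge B/27$, $K\ge SA/6$ and the values of $\alpha$ and $\gamma_0$. ∎

## D Complements for Section 6

### D.1 Proof of Corollary 2

Let $Q(s,a)=r_{s,a}+p_{s,a}b^\star$. Let $\zeta$ be the smallest difference, over all states, between the best and the second-best value of $Q$. The case $A=1$ is trivial.

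**The gap is rarely small.** Fix $(s,a)$, a number $x>0$, and all rewards except $r_{s,a}$. Let $I$ be the set of values of $r_{s,a}$ for which the following three conditions hold:

- $b^\star$ is unique up to a constant;
- some action other than $a$ is greedy at $s$;
- $\max_{a'}Q(s,a')-Q(s,a)\le x$.

Take $y<y'$ in $I$. The Bellman solution at $y'$ remains a solution at $y$, because another action attains the maximum at $s$. By uniqueness at $y$, the gap of $a$ there is at least $y'-y$. So $I$ has diameter at most $x$. Uniqueness holds almost surely, and therefore $\mathbb P(\zeta\le x)\le SAx/\rho$.

**The algorithm.** At stage $j\ge1$, run Algorithm 1 with $\Delta_j=2^{-j}$ and $\delta_j=\delta/(2j(j+1))$. Put $\varepsilon_j=\Delta_j(\widehat H+1)$. Then estimate each $r_{s,a}+p_{s,a}\widehat b$ from $\lceil8\Delta_j^{-2}\log(2SA/\delta_j)\rceil$ fresh rounds. Stop if, in every state, one estimate exceeds all others by more than $\varepsilon_j$, and return these actions.

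With probability at least $1-\delta$, the conclusions of Theorem 2 hold at all stages and, by Hoeffding's inequality, all fresh estimates are accurate within $\varepsilon_j/4$. Since $\mathrm{sp}(\widehat b-b^\star)\le\varepsilon_j/2$, every difference $Q(s,a)-Q(s,a')$ is then estimated within $\varepsilon_j$. So the output is correct.

As $\varepsilon_j\le2\Delta_jB$, the algorithm stops once $4\Delta_jB<\zeta$. Apply the gap bound with $x=\rho q/(2SA)$, Theorem 1 with $q/2$, and Theorem 2 to each stage. This gives the stated number of rounds. ∎

### D.2 Proof of Theorem 4

The estimator has three phases, each with failure probability at most $\delta/3$.

**Phase 1: the policy and the extreme states.** Run the stages of Appendix D.1 until their stopping condition holds and, in addition, all entries of $\widehat b$ are more than $\varepsilon_j$ apart. This yields the greedy policy $\pi$, a number $\widehat B=\widehat H+1\in[B,2B]$, and states $x^\pm$ with $H=b^\star(x^+)-b^\star(x^-)$.

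The phase ends if $\gamma>0$, $\zeta>0$ and the entries of $b^\star$ are distinct. The first two conditions hold almost surely. For the third, $\pi$ is unichain by Lemma 1(c), so $b^\star$ is its bias up to a constant. For each deterministic unichain policy, the map from rewards to biases modulo constants is linear and onto. Equality of two entries therefore confines the rewards to finitely many hyperplanes.

**Phase 2: a hitting time.** For $T=2^i\lceil\widehat B\rceil$, $i=0,1,\dots$, simulate $O(\log(S(i+2)/\delta))$ trajectories of $\pi$ of length $T$ from each state. Stop when some state $z$ is hit by at least half of the trajectories from every starting state.

By Hoeffding's inequality, with probability at least $1-\delta/3$ all these frequencies are within $1/4$ of their means. The accepted $z$ then has expected hitting time at most $4T$ from every state. If $\gamma>0$, Lemma 1(c) and Markov's inequality give $T\le24B/\gamma$.

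The first two phases do not involve $\Delta$. Their cost is $\tau_0$.

**Phase 3: evaluation.** Normalize $0\le b^\star\le H$. Along a trajectory of $\pi$ with observed rewards $r_k$,

$$M_n=\sum_{k<n}(r_k-g^\star)+b^\star(s_n)-b^\star(s_0)$$

is a martingale. Write $p=p_{s,\pi(s)}$. The increment at $s$ has conditional variance at most $\frac12+2\mathrm{Var}_p(b^\star)$. Since $|pb^\star-b^\star(s)|\le1$,

$$\mathrm{Var}_p(b^\star)\le p\big((b^\star)^2\big)-b^\star(s)^2+2H.$$

Telescoping gives, for every integrable stopping time $\sigma$,

$$\mathbb EM_\sigma^2\le4B\,\mathbb E\sigma+2B^2.\tag{5}$$

For a constant $C\ge1$, set

$$n_1=\left\lceil\frac{CT^2}{\widehat B\Delta^2}\right\rceil,\qquad n_2=\left\lceil\frac{CT}{\widehat B\Delta^2}\right\rceil.$$

Let $\bar g$ be the average reward of one trajectory of length $n_1$. By (5) and $n_1\ge B$, we have $\mathbb E|\bar g-g^\star|=O(\sqrt{B/n_1})$.

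Independently, run $n_2$ trajectories from each of $x^\pm$ until they hit $z$, and sum $r_k-\bar g$ along each. Let $\bar H$ be the average sum from $x^+$ minus the average sum from $x^-$. Using (5) again and $T\ge B$,

$$\mathbb E|\bar H-H|=O\left(T\sqrt{\frac B{n_1}}+\sqrt{\frac{BT}{n_2}}\right)=O\left(\frac{\Delta B}{\sqrt C}\right).$$

The expected cost is at most $n_1+8n_2T$. Abort the experiment, with output $0$, if it exceeds ten times this amount. For a large enough universal $C$, Markov's inequality shows that the output is within $\Delta\widehat B/4$ of $H$ with probability at least $3/4$.

Take the median of $O(\log(e/\delta))$ repetitions and add $\Delta\widehat B/4$. With probability at least $1-\delta/3$, the result lies in $[H,H+\Delta B]$. This argument applies to every MDP on which the first two phases end, so the estimator is $(\Delta,\delta)$-correct.

The cost of Phase 3 is

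$$O\left(\frac{T^2}{B\Delta^2}\log\frac e\delta\right)=O\left(\frac B{\gamma^2\Delta^2}\log\frac e\delta\right),$$

and Theorem 1 completes the proof. ∎
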